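\documentclass{article}

\usepackage{a4}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skpr}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A short proof of the mass-lumping error estimate\\
for distributed elliptic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note concerns the mass-lumped, piecewise linear finite element
discretization of the unconstrained tracking problem for the Poisson equation
with $L_2$ regularization. For the regularization parameter $\varrho=h^4$,
Langer, L\"oscher, Steinbach and Yang proved that the $L_2$ distance between
the computed state and the target is $O(h)$ for targets in $H_0^1$, and
$O(h^2)$ for targets in $H^2\cap H_0^1$. They assumed a quasi-uniform mesh
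and, for the second bound, a convex domain. We obtain both bounds by testing
the discrete equations twice and inserting an interpolant of the target.
The proof uses no quadrature error estimate, inverse inequality or elliptic
regularity, and it works for shape-regular simplicial meshes on any bounded
Lipschitz polytope in at most three dimensions.
\end{abstract}

\section{Introduction}
\label{sec:Introduction}

Let $\Omega\subset\mathbb{R}^d$, $d=1,2,3$, be a bounded interval, or a
bounded polygonal or polyhedral Lipschitz domain. Given a target
$y_d\in L_2(\Omega)$ and a regularization parameter $\varrho>0$, the
distributed tracking problem asks for a state $y_\varrho\in H_0^1(\Omega)$ and
a control $u_\varrho\in L_2(\Omega)$ which minimize
\[
  \frac12\,\norm{y_\varrho-y_d}_{L_2(\Omega)}^2
  +\frac{\varrho}{2}\,\norm{u_\varrho}_{L_2(\Omega)}^2
  \quad\text{subject to}\quad -\Delta y_\varrho=u_\varrho \text{ in }\Omega .
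\]
If the optimality system is discretized by continuous, piecewise linear finite
elements, with stiffness matrix $K_h$ and mass matrix $M_h$, then the state is
determined by the Schur complement $\varrho K_hM_h^{-1}K_h+M_h$. Langer,
L\"oscher, Steinbach and Yang \cite{LLSY:Lumping} work instead with the system
\begin{equation}\label{eq:Schur}
  (\varrho K_hD_h^{-1}K_h+M_h)\,\hat{\mathbf y}_h=\mathbf y_{dh},
\end{equation}
where $\mathbf y_{dh}$ is the load vector of $y_d$, and the lumped mass matrix
$D_h$ is diagonal. Their main result, recalled in Theorem~\ref{thm:LLSY}
below, says that for $\varrho=h^4$ the resulting state approximates $y_d$ to
the optimal order in the mesh size $h$. It is the basis of their nested
iteration solver.

The proof in \cite{LLSY:Lumping} treats lumping as a perturbation. The lumped
solution is compared with the solution for the consistent mass matrix, this
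one with the continuous solution, and the latter with the target. The first
comparison follows ideas of Becker and Hansbo \cite{BeckerHansbo}. It requires
a quadrature error estimate, computed separately for $d=1,2,3$, and an $H^1$
bound for the adjoint state. That bound and the other two comparisons rest on
a C\'ea lemma for the coupled system and on regularization error estimates
from \cite{LLSY:Robust,NeumuellerSteinbach}. Quasi-uniformity enters through a
global inverse inequality, and convexity through the $H^2$ regularity of the
continuous adjoint state. The later papers
\cite{LLSY:Hyperbolic,LLSY:StateBased}, on the wave equation and on an
abstract conforming setting, also combine regularization error estimates with
a C\'ea lemma. We know of no other proof for the lumped scheme.

We compare the lumped solution directly with an arbitrary finite element
function. Neither intermediate problem appears, so there is no quadrature
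error to estimate. All we need to know about lumping is that $M_h\le D_h$.
The only finite element result that we quote is the Scott--Zhang interpolation
estimate, on which the earlier proof relies as well.

The test functions have a clear precedent. In the proof of
\cite[Lemma~1]{LLSY:Robust}, the continuous optimality system is tested with
$y_\varrho-y_d$ and with the adjoint state in order to bound the
regularization error. Our Lemma~\ref{lem:comparison} is a discrete counterpart
of that argument. Exchanging the state and the adjoint state as test functions
is also familiar from the stability analysis of optimality systems; see
\cite{BrennerLiuSung,GaspozKreuzerVeeserWollner}, and \cite{Zulehner} for the
associated $\varrho$-dependent norms. Our contribution is the observation
that these tests, applied to the lumped scheme itself, already give the whole
theorem.

Section~\ref{sec:ErrorAnalysis} contains the complete proof. In
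Section~\ref{sec:Fractional}, we use the same lemma for targets of fractional
Sobolev regularity.

\section{Mass-Lumping and Direct Error Analysis}
\label{sec:ErrorAnalysis}

We write $\skpr{\cdot,\cdot}$ and $\norm{\cdot}$ for the inner product and the
norm of $L_2(\Omega)$. Let $\mathcal T_h$ be a conforming, shape-regular
simplicial mesh of $\Omega$, and let
$h=\max_{\tau\in\mathcal T_h}|\tau|^{1/d}$, which is equivalent to the largest
element diameter. The space $S_h^1(\mathcal T_h)$ of continuous, piecewise
linear functions is spanned by the hat functions $\varphi_i$ of all vertices
$x_i$, including those on $\partial\Omega$. They satisfy $\varphi_i\ge0$ and
$\sum_i\varphi_i=1$. Hence the $i$th row sum of the mass matrix of
$S_h^1(\mathcal T_h)$ is $\int_\Omega\varphi_i\,dx$. The row sums for the
interior vertices form the diagonal of $D_h$, which therefore represents the
inner product
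\[
  \skpr{p_h,q_h}_h=\sum_i p_h(x_i)\,q_h(x_i)\int_\Omega\varphi_i\,dx,
  \qquad \norm{q_h}_h^2=\skpr{q_h,q_h}_h,
\]
on $V_h=S_h^1(\mathcal T_h)\cap H_0^1(\Omega)$.

The lumped scheme determines a state $\hat y_{\varrho h}\in V_h$ and a scaled
adjoint state $\hat p_{\varrho h}\in V_h$ by
\begin{align}
  \skpr{\hat p_{\varrho h},q_h}_h
  +\sqrt\varrho\,\skpr{\nabla\hat y_{\varrho h},\nabla q_h}
  &=0\qquad\forall q_h\in V_h,\label{eq:state}\\
  \skpr{\hat y_{\varrho h}-y_d,v_h}
  -\sqrt\varrho\,\skpr{\nabla\hat p_{\varrho h},\nabla v_h}
  &=0\qquad\forall v_h\in V_h.\label{eq:adjoint}
\end{align}
These are the equations \cite[(18)--(19)]{LLSY:Lumping}, multiplied by
$\sqrt\varrho$. Eliminating $\hat p_{\varrho h}$ gives the positive definite
system \eqref{eq:Schur}, so there is exactly one solution. The statement that
we want to reprove is the following.

\begin{theorem}[{\cite[Theorem~2]{LLSY:Lumping}}]\label{thm:LLSY}
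Let $\mathcal T_h$ be globally quasi-uniform, and let $\varrho=h^4$. If
$y_d\in H_0^1(\Omega)$, then
$\norm{\hat y_{\varrho h}-y_d}\le c\,h\,\norm{y_d}_{H_0^1(\Omega)}$. If, in
addition, $y_d\in H^2(\Omega)$ and $\Omega$ is convex, then
$\norm{\hat y_{\varrho h}-y_d}\le c\,h^2\,\norm{y_d}_{H^2(\Omega)}$.
\end{theorem}

From now on, we assume neither quasi-uniformity nor convexity. We start with a
well-known inequality.

\begin{lemma}\label{lem:Jensen}
Every $q_h\in V_h$ satisfies $\norm{q_h}\le\norm{q_h}_h$.
\end{lemma}

\begin{proof}
At each point, $q_h=\sum_iq_h(x_i)\varphi_i$ is a convex combination of the
nodal values. Thus $q_h^2\le\sum_iq_h(x_i)^2\varphi_i$, and we integrate over
$\Omega$.
\end{proof}

The next lemma bounds the quantity
\[
  E=\big(\norm{\hat y_{\varrho h}-y_d}^2
  +\norm{\hat p_{\varrho h}}_h^2\big)^{1/2}.
\]

\begin{lemma}\label{lem:comparison}
Let $y_d\in L_2(\Omega)$ and $\varrho>0$. For all $z_h\in V_h$ and all
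$w\in H^2(\Omega)$,
\begin{equation}\label{eq:comparison}
  E\le\norm{y_d-z_h}+\varrho^{1/4}\,\norm{\nabla(w-z_h)}
  +\varrho^{1/2}\,\norm{\Delta w}.
\end{equation}
\end{lemma}

\begin{proof}
Put $e=\hat y_{\varrho h}-y_d$ and $p=\hat p_{\varrho h}$. The choice $v_h=p$
in \eqref{eq:adjoint} gives $\sqrt\varrho\,\norm{\nabla p}^2=\skpr{e,p}$.
Together with Lemma~\ref{lem:Jensen}, this shows that
\begin{equation}\label{eq:three}
  \norm{e}\le E,\qquad \norm{p}\le E,\qquad
  \varrho^{1/4}\,\norm{\nabla p}\le E .
\end{equation}
Next we add \eqref{eq:state} with $q_h=p$ and \eqref{eq:adjoint} with
$v_h=\hat y_{\varrho h}-z_h=e+(y_d-z_h)$. The terms containing
$\nabla\hat y_{\varrho h}$ cancel, and we are left with
\begin{align*}
  E^2&=\skpr{e,z_h-y_d}-\sqrt\varrho\,\skpr{\nabla p,\nabla z_h}\\
     &=\skpr{e,z_h-y_d}+\sqrt\varrho\,\skpr{\nabla p,\nabla(w-z_h)}
       +\sqrt\varrho\,\skpr{p,\Delta w}.
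\end{align*}
The second line is Green's formula for $p\in H_0^1(\Omega)$. By the
Cauchy--Schwarz inequality and \eqref{eq:three}, it is at most $E$ times the
right-hand side of \eqref{eq:comparison}.
\end{proof}

It remains to choose $z_h$ and $w$. The Scott--Zhang operator
\cite{ScottZhang}, see also \cite[Section~4.8]{BrennerScott}, is a linear map
$\Pi_h:H^1(\Omega)\to S_h^1(\mathcal T_h)$ which takes $H_0^1(\Omega)$ into
$V_h$ and satisfies
\begin{equation}\label{eq:SZ}
  \norm{v-\Pi_hv}+\delta\,\norm{\nabla(v-\Pi_hv)}
  \le c_\Pi\,\delta^m\,|v|_{H^m(\Omega)}
  \quad\forall v\in H^m(\Omega),\; m=1,2,
\end{equation}
for $\delta=h$, and hence for every $\delta\ge h$. The constant $c_\Pi$
depends only on $\Omega$ and the shape regularity. For $d=1$, one can take the
nodal interpolant. We now arrive at the main result.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz polytope with
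a conforming, shape-regular simplicial mesh $\mathcal T_h$. Let $\varrho>0$
and $\delta=\max\{h,\varrho^{1/4}\}$. Then the solution of
\eqref{eq:state}--\eqref{eq:adjoint} satisfies
\[
  \norm{\hat y_{\varrho h}-y_d}\le E\le
  \begin{cases}
    (c_\Pi+1)\,\delta\,|y_d|_{H^1(\Omega)}
      &\text{if } y_d\in H_0^1(\Omega),\\[1mm]
    (c_\Pi+\sqrt d\,)\,\delta^2\,|y_d|_{H^2(\Omega)}
      &\text{if } y_d\in H^2(\Omega)\cap H_0^1(\Omega).
  \end{cases}
\]
In particular, $\varrho=h^4$ gives $\delta=h$, and Theorem~\ref{thm:LLSY}
follows.
\end{theorem}

\begin{proof}
Take $z_h=\Pi_hy_d\in V_h$ in \eqref{eq:comparison}. By the triangle
inequality,
\begin{equation}\label{eq:inserted}
  E\le\Big(\norm{y_d-\Pi_hy_d}+\delta\,\norm{\nabla(y_d-\Pi_hy_d)}\Big)
  +\delta\,\norm{\nabla(y_d-w)}+\delta^2\,\norm{\Delta w}.
\end{equation}
The bracket is bounded by \eqref{eq:SZ}. In the first case, choose $m=1$ and
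$w=0$. In the second case, choose $m=2$ and $w=y_d$, and use
$\norm{\Delta y_d}\le\sqrt d\,|y_d|_{H^2(\Omega)}$.
\end{proof}

\begin{remark}
The proof applies to every inner product $\skpr{\cdot,\cdot}_h$ on $V_h$ for
which Lemma~\ref{lem:Jensen} holds, and so to the $L_2$ inner product itself.
On polytopes, the estimate for the consistent mass matrix
{\rm\cite[Theorem~1]{LLSY:Robust}}, which is an input to the proof in
{\rm\cite{LLSY:Lumping}}, is thus obtained by the same lines.
\end{remark}

\section{Targets of Fractional Regularity}
\label{sec:Fractional}

In \cite[Theorem~3]{LLSY:Lumping}, the estimate is extended to all orders
$s\in[0,2]$ by space interpolation. This extension also follows from
Lemma~\ref{lem:comparison}, again without convexity or quasi-uniformity.

We use two standard facts from \cite[Chapter~14]{BrennerScott}. First, let
$X_1\subset X_0$ be continuously embedded Hilbert spaces, let $0<\theta<1$,
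and let $[X_0,X_1]_\theta$ be the real interpolation space with exponent $2$.
Then
\begin{equation}\label{eq:K}
  \inf_{g\in X_1}\big(\norm{v-g}_{X_0}+t\,\norm{g}_{X_1}\big)
  \le c_\theta\,t^\theta\,\norm{v}_{[X_0,X_1]_\theta}
  \quad\forall v\in[X_0,X_1]_\theta,\; t>0 .
\end{equation}
Second, $H^{1+\theta}(\Omega)=[H^1(\Omega),H^2(\Omega)]_\theta$ on Lipschitz
domains, with equivalent norms.

For $0<s<1$, we understand $H_0^s(\Omega)$ as $[L_2(\Omega),H_0^1(\Omega)]_s$,
which is the space that the interpolation argument in \cite{LLSY:Lumping}
produces, and we denote its norm by $\norm{\cdot}_s$. For $s=0$ and
$1\le s\le2$, the symbol $\norm{\cdot}_s$ stands for the norm of
$H^s(\Omega)$, and $H_0^0(\Omega)=L_2(\Omega)$.

\begin{theorem}\label{thm:fractional}
In the setting of Theorem~\ref{thm:main}, let $y_d\in H_0^s(\Omega)$ with
$s\in[0,1]$, or $y_d\in H^s(\Omega)\cap H_0^1(\Omega)$ with $s\in(1,2]$. Then
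\[
  \norm{\hat y_{\varrho h}-y_d}\le E\le c\,\delta^s\,\norm{y_d}_s ,
\]
where $c$ depends only on $s$, $\Omega$, and the shape regularity.
\end{theorem}

\begin{proof}
For $s=0$, take $z_h=w=0$ in \eqref{eq:comparison}. The cases $s=1,2$ are
Theorem~\ref{thm:main}.

Let $0<s<1$. For any $g\in H_0^1(\Omega)$, we take $z_h=\Pi_hg$ and $w=0$ in
\eqref{eq:comparison}. Then \eqref{eq:SZ} yields
\[
  E\le\norm{y_d-g}+(c_\Pi+1)\,\delta\,|g|_{H^1(\Omega)},
\]
and we apply \eqref{eq:K} with $t=\delta$ and $\theta=s$.

Let $1<s<2$. For any $w\in H^2(\Omega)$, we bound the bracket in
\eqref{eq:inserted} by applying \eqref{eq:SZ} to $y_d-w$ with $m=1$, and to
$w$ with $m=2$. This gives
\[
  E\le(c_\Pi+\sqrt d\,)\,\delta\,
  \big(|y_d-w|_{H^1(\Omega)}+\delta\,|w|_{H^2(\Omega)}\big).
\]
Since $w$ need not satisfy any boundary condition, we can apply \eqref{eq:K}
with $X_0=H^1(\Omega)$, $X_1=H^2(\Omega)$, $t=\delta$, and $\theta=s-1$.
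\end{proof}

\begin{remark}
For $s\ne1/2$, our space $H_0^s(\Omega)$ is the closure of
$C_0^\infty(\Omega)$ in $H^s(\Omega)$, with an equivalent norm. For $s=1/2$,
that closure is all of $H^{1/2}(\Omega)$; see
{\rm\cite[Chapter~3 and Appendix~B]{McLean}}. On this larger space, no method
with states in $V_h$ can achieve the rate $h^{1/2}$ in general. Indeed, take a
uniform mesh of $\Omega=(0,1)$ and $y_d(x)=(1-\ln x)^{1/4}$. This target lies
in $H^{1/2}(\Omega)$, as the trace of a radial $H^1$ function on the unit
disc. As $h\to0$, the functions $t\mapsto y_d(ht)/y_d(h)$ tend in $L_2(0,1)$
to the constant $1$, whose distance from the multiples of $t$ is $1/2$. The
first element alone therefore gives
$h^{-1/2}\inf_{v_h\in V_h}\norm{y_d-v_h}\ge(1/2-o(1))\,y_d(h)\to\infty$.
\end{remark}

\section{Conclusions and Outlook}
\label{sec:Conclusions}

The error estimates of \cite{LLSY:Lumping} for the mass-lumped scheme follow
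from the single inequality \eqref{eq:comparison} and standard interpolation
results. They hold for shape-regular simplicial meshes on bounded Lipschitz
polytopes in dimension $d\le3$, convex or not, and for every constant
$0<\varrho\le h^4$.

We have removed quasi-uniformity from the error analysis only. The proof in
\cite{LLSY:Lumping} that $D_h$ is an optimal preconditioner for
\eqref{eq:Schur} with $\varrho=h^4$ still uses it. On adaptive meshes, those
authors let $\varrho$ vary with the local mesh size. We have not treated that
scheme, nor control or state constraints, and it would be natural to look for
a version of \eqref{eq:comparison} in these settings.

\end{document}
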